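\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lb}{\bar\lambda}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{The Optimal Linear Rate of the Inertial Proximal\\ Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how fast the inertial Proximal Incremental Aggregated Gradient (iPIAG) method with constant parameters can converge under quadratic growth. Let $Q$ be the condition number and let $m-1$ bound the delays, which may vary arbitrarily over time and over components. Zhang, Peng, Zhang and Zhu proved a bound of order $m^2Q$ iterations per digit of accuracy, for very small inertial parameters. We prove linear convergence for all inertial parameters with $\eta_1+\eta_2<1$ and find the exact order of the rate. When the extrapolation of the point sent to the workers is tuned as well, the optimal number of iterations per digit is
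\[
\Theta\big(\min\{mQ,\ m^{3/2}\sqrt Q\}\big).
\]
The exponent $3/2$ is caused by the proximal step. Without a regularizer, or with a shifted proximal step, the same analysis gives $O(m\sqrt Q)$ for every $Q\ge1$.

\medskip\noindent
\textbf{Keywords:} linear convergence; inertial method; quadratic growth; delayed gradients; Lyapunov function; lower bounds
\end{abstract}

\section{Introduction}
This paper is about the composite problem
\begin{equation}\label{problem}
\operatorname*{minimize}_{x\in\mathbb R^d}\ \Phi(x)=F(x)+h(x),\qquad F=\sum_{n=1}^Nf_n,
\end{equation}
of which the Lasso and regularized logistic regression are typical instances. Each $f_n$ is convex with an $L_n$-Lipschitz gradient, $h$ is convex, and $\Phi$ grows quadratically away from its minimizers with modulus $\beta$. Gradients reach the algorithm with delays of at most $\tau$ iterations. We write
\[
L=\sum_{n=1}^NL_n,\qquad Q=L/\beta,\qquad m=\tau+1 .
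\]
By \emph{complexity} we mean the number of iterations per digit of accuracy.

\subsection{The PIAG and iPIAG Methods}
The Proximal Incremental Aggregated Gradient (PIAG) method is the proximal gradient method in which each $\nabla f_n$ is replaced by the last value that a worker has returned. It converges linearly under strong convexity \cite{AFJ,VGO} and under quadratic growth \cite{Zhang}. In the latter setting, step sizes below $2/((2\tau+1)L)$ are admissible \cite{Sun}, and the complexity is $O(mQ)$ \cite{FJ}.

Zhang, Peng, Zhang and Zhu \cite{ZPZZ} added a heavy-ball parameter $\eta_1$ and a Nesterov-type parameter $\eta_2$, and called the result iPIAG. Their main theorem gives the convergence factor $(1+\eta_2)/(1+\alpha\beta-\eta_1)$, where $\alpha$ is the step size. Its hypotheses imply
\begin{equation}\label{old}
\alpha L\le\frac1{2(\tau+2)(\tau+3)},\qquad \eta_1+\eta_2<\alpha\beta,\qquad \eta_1\le\frac1{48},\qquad \eta_2\le\frac14 .
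\end{equation}
So the guaranteed complexity is at best of order $m^2Q$, and the guarantee gets worse as inertia is added.

For a fixed delay, Arjevani, Shamir and Srebro \cite{ASS} proved the lower bound $\Omega(m\sqrt Q)$ for first-order span methods. A method that stays idle until each gradient has arrived attains this bound. The difficulty is to accelerate while updating at every iteration, as iPIAG does. The momentum compensation of Fang, Huang and Lin \cite{FHL} does so with a quadratic dependence on the delay.

The closest work is that of G\"urb\"uzbalaban, Rafi, Aybat and Bajwa \cite{DREAM}, who treat smooth strongly convex problems with one fixed delay. They show that the heavy-ball and Nesterov methods lose the $\sqrt Q$ dependence for every $\tau\ge1$. They then decouple the extrapolation of the gradient point from the momentum and obtain the factor $1-\Theta(1/(m\sqrt Q))$. This holds for $Q$ above a threshold, which they bound by $O(m^8)$, and with a prefactor $O(m^5Q^2)$. Extrapolation in proportion to the delay was used earlier, under the name linear weight prediction \cite{Kosson}.

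Without delays, Aujol, Dossal, Labarri\`ere and Rondepierre \cite{ADLR} proved acceleration with constant momentum under quadratic growth. Goujaud, Taylor and Dieuleveut \cite{GTD} used cycles to rule out acceleration of the heavy-ball method. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} determined how the extrapolation coefficient governs acceleration on smooth strongly convex problems.

\subsection{Our Work and Contributions}
We keep the four assumptions of \cite{ZPZZ}. As in \cite{DREAM,Kosson}, we give the point sent to the workers its own extrapolation coefficient $\theta$, which we call the \emph{look-ahead}. The method of \cite{ZPZZ} is the case $\theta=\eta_2$. All parameters are constant, there are no restarts, and the individual delays need not be known.
\begin{itemize}
\item \emph{The optimal rate.} The best complexity over all $(\alpha,\eta_1,\eta_2,\theta)$ is $\Theta(\min\{mQ,m^{3/2}\sqrt Q\})$, uniformly in $\tau$ and $Q$ (Corollary~\ref{cor2} and Theorem~\ref{th2}). Inertia therefore improves on PIAG by more than a constant factor exactly when $Q\gg m$.
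\item \emph{The original iPIAG.} Condition \eqref{old} can be replaced by $\eta_1+\eta_2+\alpha L(\tau+\frac12+\eta_2)<1$. This bound on $\alpha$ is sharp up to a factor that tends to $\pi/2$ as $\tau\to\infty$. We also find the exact order of the rate (Corollary~\ref{cor1}, Lemma~\ref{lem6} and Theorem~\ref{th2}).
\item \emph{The role of the proximal step.} If $h\equiv0$, or if the proximal step is shifted, the complexity is $O(m\sqrt Q)$ (Corollary~\ref{cor3}). Compared with \cite{DREAM}, this allows time-varying and component-dependent delays, needs only quadratic growth, holds for every $Q\ge1$, and has prefactor $e$. Our numerical constant in the rate is worse than theirs.
\item \emph{The look-ahead threshold.} The $\sqrt Q$ dependence is attainable if $\theta>\tau+\frac12$, while the complexity is $\Omega(Q)$ if $\theta<\tau+\frac12$ (Theorem~\ref{th2}). We claim this as new only for $\tau\ge1$; for $\tau=0$ see \cite{GTD,PT}.
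\end{itemize}

Section~\ref{sec2} describes the method and Section~\ref{sec3} proves the upper bounds. Section~\ref{sec4} constructs the examples that match them. Section~\ref{sec5} concludes.

\subsection*{Notations}
The solution set $\X$ of \eqref{problem} is assumed nonempty, $\Phi^*$ is the optimal value, and $d(x,\X)$ is the Euclidean distance from $x$ to $\X$. We write $\prox_{\alpha h}(y)=\arg\min_x\{h(x)+\frac1{2\alpha}\|x-y\|^2\}$. The imaginary unit is $\ii$.

\section{Inertial Proximal Incremental Aggregated Gradient Methods}\label{sec2}
Throughout, $\alpha>0$, $\theta\ge0$, $\eta_1,\eta_2\ge0$ and $\eta_1+\eta_2<1$. Given $z_0\in\dom h$, set $x_k=u_k=z_k=z_0$ for $k\le0$. For $k\ge0$ and delays $\tau_k^n$, let
\begin{equation}\label{alg}
\begin{aligned}
g_k&=\textstyle\sum_{n=1}^N\nabla f_n(u_{k-\tau_k^n}),\\
y_{k+1}&=x_k+\eta_1(x_k-x_{k-1}),\\
z_{k+1}&=\prox_{\alpha h}(y_{k+1}-\alpha g_k),\\
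x_{k+1}&=z_{k+1}+\eta_2(z_{k+1}-z_k),\\
u_{k+1}&=z_{k+1}+\theta(z_{k+1}-z_k).
\end{aligned}
\end{equation}
The master and the workers operate as in \cite{ZPZZ}, except that the master sends out $u_{k+1}$. The scheme contains the following methods.
\begin{enumerate}[(i)]
\item For $\theta=\eta_2$ we have $u_k=x_k$, and \eqref{alg} is the iPIAG method of \cite{ZPZZ}.
\item For $\eta_1=\eta_2=\theta=0$ it is PIAG.
\item For $\eta_2=0$, $h\equiv0$ and a fixed delay, it is the generalized momentum method of \cite{DREAM}.
\end{enumerate}

Put
\[
\gamma=1-\eta_1-\eta_2,\qquad \sigma=\eta_1\eta_2,\qquad v_k=z_k-z_{k-1},\qquad a_k=v_k-v_{k-1}.
\]
Then $0<\gamma\le1$, $0\le\sigma\le(1-\gamma)^2/4$, and $y_{k+1}=z_k+(1-\gamma)v_k+\sigma a_k$. Hence \eqref{alg} is equivalent to
\begin{equation}\label{rec}
a_{k+1}-\sigma a_k+\gamma v_k=-\alpha(g_k+\xi_{k+1})
\end{equation}
with $\xi_{k+1}\in\partial h(z_{k+1})$.

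We also consider a variant with a parameter $\lambda\ge1$, in which the third line of \eqref{alg} is replaced by the \emph{shifted proximal step}
\begin{equation}\label{shift}
p_{k+1}=\prox_{\lambda\alpha h}\big(z_k+\lambda(y_{k+1}-\alpha g_k-z_k)\big),\qquad z_{k+1}=z_k+\frac{p_{k+1}-z_k}{\lambda}.
\end{equation}
A long proximal step followed by averaging is familiar from \cite{AT}. The variant satisfies \eqref{rec} with $\xi_{k+1}\in\partial h(p_{k+1})$, where $p_{k+1}=z_{k+1}+(\lambda-1)v_{k+1}$. It coincides with \eqref{alg} if $\lambda=1$ or $h\equiv0$.

\section{Linear Convergence of the iPIAG Method}\label{sec3}

\subsection{Assumptions}
\begin{assumption}\label{as1}
Every $f_n$ is convex and $\nabla f_n$ is $L_n$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as2}
The function $h$ is proper, closed and convex.
\end{assumption}
\begin{assumption}\label{as3}
The delays satisfy $\tau_k^n\in\{0,\dots,\tau\}$ for all $k$ and $n$.
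\end{assumption}
\begin{assumption}\label{as4}
For some $\beta>0$ and all $x$, we have $\Phi(x)-\Phi^*\ge\frac\beta2d^2(x,\X)$.
\end{assumption}
Decreasing $\beta$ if necessary, we take $Q\ge1$. Assumption~\ref{as1} gives the standard inequality
\begin{equation}\label{three}
f_n(y)-f_n(x)\le\langle\nabla f_n(u),y-x\rangle+\frac{L_n}2\|y-u\|^2\qquad\text{for all }x,y,u.
\end{equation}

The analysis has a parameter $\lambda>\frac12$. Define
\begin{gather*}
\lb=\max\{1,\lambda\},\qquad w_k=z_k+(\lambda-1)v_k,\qquad p_k=z_k+(\lb-1)v_k,\\
\delta=\lambda\Big(1-\sigma-\frac\gamma2\Big)-\frac{1+\sigma}2,\qquad D_k=\gamma\|v_k\|^2+\delta\|a_k\|^2 .
\end{gather*}
In this section \emph{the method} means \eqref{alg} if $\lambda\le1$, and the variant \eqref{shift} if $\lambda>1$. In both cases \eqref{rec} holds with $\xi_{k+1}\in\partial h(p_{k+1})$. The main case is $\lambda=1$, where $w_k=p_k=z_k$ and $\delta=(1-\gamma-3\sigma)/2\ge0$.

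We call the parameters \emph{admissible} if $\alpha<\alpha_0$ in one of the following two cases:
\begin{align}
&\lambda=1,\quad\theta\le1,&&\alpha_0=\frac{\gamma}{L(\tau+\frac12+\theta)};\tag{C1}\label{C1}\\
&\gamma\lambda\le1,\quad\delta>0,\quad\theta\ge\tau+\lambda,&&\alpha_0=\frac{2\delta(\theta+1-\tau-\lambda)}{L\theta^2(\tau+\lb)^2}.\tag{C2}\label{C2}
\end{align}
We write $s=1-\alpha/\alpha_0$. In case \eqref{C2}, $\alpha_0$ need not tend to zero with $\gamma$, and this is what permits acceleration. Since $1-\sigma-\gamma/2\ge\frac12$, both cases satisfy
\begin{equation}\label{par}
\gamma\lb\le1,\qquad 0\le\lb-1\le2\delta,\qquad\delta\le\lb .
\end{equation}

\subsection{Key Lemmas and Main Results}
\subsubsection{Key Lemmas}
The first lemma is the integral inequality of Haraux and Komornik \cite{Komornik}, stated for sequences.

\begin{lemma}\label{lem1}
Let $\Psi_k\ge0$ be nonincreasing, with $\sum_{j\ge k}\Psi_j\le T\Psi_k$ for all $k\ge0$. Then $\Psi_k\le e^{1-k/T}\Psi_0$.
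\end{lemma}
\begin{proof}
The function $I(t)=\int_t^\infty\Psi_{\lfloor t'\rfloor}\,dt'$ satisfies $I\le-TI'$ almost everywhere, so $I(t)\le T\Psi_0e^{-t/T}$. For $k\ge T$ we have $T\Psi_k\le I(k-T)$. For $k<T$ the claim follows from $\Psi_k\le\Psi_0$.
\end{proof}

In the next three lemmas, Assumptions \ref{as1}--\ref{as4} hold and the parameters are admissible. We first bound the error caused by the delays. With a long look-ahead, the bound involves only the second differences $a_j$.

\begin{lemma}\label{lem2}
There are constants $\pi_0,\dots,\pi_m\ge0$ with sum $1$ such that, for all $k\ge0$,
\[
F(w_{k+1})-F(w_k)-\langle g_k,w_{k+1}-w_k\rangle\le\frac1{\alpha_0}\sum_{j=0}^m\pi_jD_{k+1-j}.
\]
\end{lemma}
\begin{proof}
Fix $n$, put $t=\tau_k^n$, and let $\Delta_n=f_n(w_{k+1})-f_n(w_k)-\langle\nabla f_n(u_{k-t}),w_{k+1}-w_k\rangle$.

\emph{Case \eqref{C1}.} We have $z_k-u_{k-t}=\sum_{j=1}^tv_{k+1-j}-\theta v_{k-t}$ and $\theta\le1$. Hence, for every $t\le\tau$,
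\begin{equation}\label{first}
\|z_k-u_{k-t}\|\le\sum_{j=1}^\tau\|v_{k+1-j}\|+\theta\|v_{k+1-m}\|.
\end{equation}
It follows that
\begin{align*}
\Delta_n&\le\frac{L_n}2\|v_{k+1}\|^2+L_n\|z_k-u_{k-t}\|\,\|v_{k+1}\|\\
&\le\frac{L_n}2\Big((1+\tau+\theta)\|v_{k+1}\|^2+\sum_{j=1}^\tau\|v_{k+1-j}\|^2+\theta\|v_{k+1-m}\|^2\Big).
\end{align*}
The coefficients add up to $L_n(\tau+\frac12+\theta)$. Sum over $n$ and use $\|v_j\|^2\le D_j/\gamma$.

\emph{Case \eqref{C2}.} Let $r=\theta+1-t-\lambda$, so that $r\ge\theta+1-\tau-\lambda\ge1$. Put $\tilde w=w_k+r(w_{k+1}-w_k)$. By convexity, $f_n(w_{k+1})-f_n(w_k)\le(f_n(\tilde w)-f_n(w_k))/r$. Thus \eqref{three} gives
\[
\Delta_n\le\frac{L_n}{2r}\|\tilde w-u_{k-t}\|^2 .
\]
Since $w_{k+1}-w_k=v_k+\lambda a_{k+1}$, we have $\tilde w=z_k+(\theta-t)v_k+r\lambda a_{k+1}$. Summation by parts shows that, for every integer $t\ge0$,
\begin{equation}\label{second}
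z_k+(\theta-t)v_k-u_{k-t}=\sum_{j=1}^t(\theta-t+j)\,a_{k+1-j}.
\end{equation}
For $t\le\tau$ these coefficients lie in $[0,\theta]$. Moreover $r\lambda\le\theta\lb$. For $\lambda\ge1$ this holds because $r\le\theta$, and for $\lambda<1$ because $\theta-\lambda(\theta+1-\lambda)=(1-\lambda)(\theta-\lambda)\ge0$. By the Cauchy--Schwarz inequality,
\[
\Delta_n\le\frac{L_n\theta^2(\tau+\lb)}{2(\theta+1-\tau-\lambda)}\Big(\lb\|a_{k+1}\|^2+\sum_{j=1}^\tau\|a_{k+1-j}\|^2\Big).
\]
Sum over $n$ and use $\|a_j\|^2\le D_j/\delta$.
\end{proof}

We now define the Lyapunov function. Let $H_k=\lambda h(z_k)+(1-\lambda)h(z_{k-1})$ if $\lambda<1$, and $H_k=h(w_k)$ if $\lambda\ge1$. Put
\begin{gather*}
U_k=F(w_k)+H_k-\Phi^*,\qquad E_k=\sum_{i=0}^{m-1}\Big(\sum_{j>i}\pi_j\Big)D_{k-i},\\
K_k=\frac{1+\gamma\lambda-2\gamma}2\|v_k\|^2-\frac\sigma2\|v_{k-1}\|^2+\frac{\sigma(1+\lambda)}2\|a_k\|^2,\\
\Psi_k=U_k+\frac{K_k}\alpha+\frac{E_k}{\alpha_0}.
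\end{gather*}
Note that $\Psi_0=\Phi(z_0)-\Phi^*$, and that $U_k\ge\Phi(w_k)-\Phi^*\ge0$ by convexity of $h$.

\begin{lemma}\label{lem3}
For all $k\ge0$,
\[
K_k\ge0,\qquad\Psi_{k+1}\le\Psi_k-\frac s\alpha D_{k+1},\qquad\|v_{k+1}\|^2\le\frac{8\alpha}s\Psi_k .
\]
\end{lemma}
\begin{proof}
From $\|v_{k-1}\|^2\le(1+\frac1\lambda)\|v_k\|^2+(1+\lambda)\|a_k\|^2$ we get $2K_k\ge c\|v_k\|^2$, where $c=1+\gamma\lambda-2\gamma-\sigma-\sigma/\lambda$. If $\lambda\ge1$, then $c\ge1-\gamma-2\sigma\ge0$. If $\frac12<\lambda<1$, then $1-\gamma\ge4\sigma$ gives
\[
c-2\delta=2(1-\lambda)(1-\gamma)+\sigma(2\lambda-1/\lambda)\ge\sigma(8-6\lambda-1/\lambda)\ge0 .
\]
So $K_k\ge0$. Also $c+2\gamma\ge1-3\sigma\ge\frac14$, and hence
\begin{equation}\label{kin}
\|v_k\|^2\le8(K_k+D_k).
\end{equation}

Next, $H_{k+1}-H_k\le\langle\xi_{k+1},w_{k+1}-w_k\rangle$. For $\lambda\ge1$ this is the subgradient inequality at $p_{k+1}=w_{k+1}$. For $\lambda<1$, apply the subgradient inequality at $z_{k+1}$ to both terms of
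\[
w_{k+1}-w_k=(2\lambda-1)(z_{k+1}-z_k)+(1-\lambda)(z_{k+1}-z_{k-1}).
\]

We have $2\langle a_{k+1},v_k\rangle=\|v_{k+1}\|^2-\|v_k\|^2-\|a_{k+1}\|^2$ and $2\langle a_k,v_k\rangle=\|v_k\|^2-\|v_{k-1}\|^2+\|a_k\|^2$. Substituting these gives the identity
\[
\langle a_{k+1}-\sigma a_k+\gamma v_k,\ v_k+\lambda a_{k+1}\rangle=K_{k+1}-K_k+D_{k+1}+\frac{\sigma\lambda}2\|a_{k+1}-a_k\|^2 .
\]
By \eqref{rec}, the left side equals $-\alpha\langle g_k+\xi_{k+1},w_{k+1}-w_k\rangle$. Together with Lemma~\ref{lem2}, this yields
\[
U_{k+1}-U_k\le-\frac{K_{k+1}-K_k+D_{k+1}}\alpha+\frac1{\alpha_0}\sum_{j=0}^m\pi_jD_{k+1-j}.
\]
The descent inequality follows, because $E_{k+1}-E_k=D_{k+1}-\sum_{j}\pi_jD_{k+1-j}$. Finally,
\[
K_{k+1}+D_{k+1}\le\alpha\Psi_{k+1}+\frac\alpha s(\Psi_k-\Psi_{k+1})\le\frac\alpha s\Psi_k,
\]
and \eqref{kin} gives the last claim.
\end{proof}

We do not try to contract $\Psi_k$ in one step. Instead we bound its whole tail by comparison with a single minimizer, so it does not matter that the projection onto $\X$ moves. Without delays, this difficulty was overcome in \cite{ADLR}.

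\begin{lemma}\label{lem4}
For all $k\ge0$ we have $\sum_{j\ge k}\Psi_j\le T\Psi_k$, where
\begin{equation}\label{T}
T=\frac{4\gamma}{\alpha\beta}+\frac{23}s\Big(1+\frac\theta m\Big)\Big(m+\frac1\gamma\Big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $k$ and put
\[
k_0=k+m+1,\qquad S=\frac{\alpha\Psi_k}{s\gamma},\qquad B=\Big(1+\frac\theta m\Big)(1+m\gamma).
\]
By Lemma~\ref{lem3},
\begin{equation}\label{S}
\sum_{j>k}D_j\le\gamma S,\qquad\sum_{j>k}\|v_j\|^2\le S,\qquad\|v_j\|^2\le8\gamma S\quad(j>k).
\end{equation}
Every $v$, $a$ and $D$ below has index greater than $k$. Let $x^*$ be the projection of $w_{k_0}$ onto $\X$. By \eqref{three} and $\xi_{j+1}\in\partial h(p_{j+1})$,
\begin{equation}\label{gap}
\Phi(p_{j+1})-\Phi^*\le\langle g_j+\xi_{j+1},p_{j+1}-x^*\rangle+R_j,\qquad R_j=\frac L2\max_{0\le t\le\tau}\|p_{j+1}-u_{j-t}\|^2 .
\end{equation}

\emph{Step 1: $\alpha\sum_{j\ge k_0}R_j\le4BS$.} In case \eqref{C1}, \eqref{first} and Minkowski's inequality give
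\[
\alpha\sum_{j\ge k_0}R_j\le\frac{\alpha L}2(m+\theta)^2S\le\gamma(m+\theta)S\le BS .
\]
In case \eqref{C2}, identity \eqref{second} with $(j+1,t+1)$ in place of $(k,t)$ gives
\[
p_{j+1}-u_{j-t}=(\lb+t-\theta)v_{j+1}+\sum_{i=0}^t(\theta-t+i)a_{j+1-i}.
\]
All coefficients have modulus at most $\theta$, since $\lb+t\le\theta+\frac12\le2\theta$. Thus
\[
R_j\le L\theta^2\Big(\|v_{j+1}\|^2+m\sum_{i=0}^\tau\|a_{j+1-i}\|^2\Big).
\]
Also $\alpha L\theta^2\le4\delta\theta/(\tau+\lb)^2$, and both $\delta$ and $m$ are at most $\tau+\lb$. Hence
\[
\alpha\sum_{j\ge k_0}R_j\le\alpha L\theta^2\Big(1+\frac{m^2\gamma}\delta\Big)S\le\Big(\frac{4\theta}m+4\theta\gamma\Big)S\le4BS .
\]

\emph{Step 2: the inner products.} Let
\[
b_j=(1-\gamma\lb)v_j-\sigma v_{j-1},\qquad W_j=\langle b_j,p_j-x^*\rangle+\frac\gamma2\|p_j-x^*\|^2 .
\]
Equation \eqref{rec} reads $-\alpha(g_j+\xi_{j+1})=b_{j+1}-b_j+\gamma(p_{j+1}-p_j)$. Therefore
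\begin{equation}\label{tel}
\alpha\langle g_j+\xi_{j+1},p_{j+1}-x^*\rangle\le W_j-W_{j+1}+\langle b_j,p_{j+1}-p_j\rangle .
\end{equation}
By \eqref{par}, $\|b_j\|\le\|v_j\|+\frac14\|v_{j-1}\|$ and $(\lb-1)^2\le2\delta/\gamma$. The second bound gives
\[
\|p_{j+1}-p_j\|^2\le3\|v_{j+1}\|^2+\tfrac32(\lb-1)^2\|a_{j+1}\|^2\le3D_{j+1}/\gamma .
\]
So \eqref{S} implies $\sum_{j\ge k_0}|\langle b_j,p_{j+1}-p_j\rangle|\le\frac54\sqrt3\,S\le3S$.

For the boundary terms, note that $W_j\ge-\|b_j\|^2/(2\gamma)$ and $b_j\to0$. Assumption~\ref{as4} gives $\|w_{k_0}-x^*\|^2\le2\Psi_k/\beta$, and we have $\|p_{k_0}-w_{k_0}\|\le\frac12\|v_{k_0}\|$. By the last part of \eqref{S},
\[
W_{k_0}\le\frac{\|b_{k_0}\|^2}{2\gamma}+\gamma\|p_{k_0}-x^*\|^2\le\frac{25}4S+\frac{4\gamma}\beta\Psi_k+4\gamma^2S\le11S+\frac{4\gamma}\beta\Psi_k .
\]
Summing \eqref{gap} and \eqref{tel} over $j\ge k_0$, we obtain
\begin{equation}\label{pot}
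\sum_{j>k_0}\big(\Phi(p_j)-\Phi^*\big)\le\frac{4\gamma}{\alpha\beta}\Psi_k+(14+4B)\frac S\alpha .
\end{equation}

\emph{Step 3: the three parts of $\Psi_j$.} If $\lambda\ge1$, then $U_j=\Phi(p_j)-\Phi^*$. If $\lambda<1$, then $U_j\le\lambda\Phi(p_j)+(1-\lambda)\Phi(p_{j-1})-\Phi^*$. In both cases $\sum_{j\ge k_0+2}U_j$ is at most the right side of \eqref{pot}.

By \eqref{par}, $K_j\le\|v_j\|^2+\frac{1+\delta}4\|a_j\|^2\le D_j/\gamma+\frac14\|a_j\|^2$. Hence $\sum_{j\ge k_0+2}K_j\le2S$. Also $\sum_{j\ge k_0+2}E_j\le m\gamma S\le BS$.

Each of the $m+3$ terms $\Psi_k,\dots,\Psi_{k_0+1}$ is at most $\Psi_k$. Altogether,
\[
\sum_{j\ge k}\Psi_j\le\Big(m+3+\frac{4\gamma}{\alpha\beta}+\frac{16+5B}{s\gamma}\Big)\Psi_k .
\]
This is at most $T\Psi_k$, because $B\ge1$ and $m+3\le2B/\gamma$.
\end{proof}

\subsubsection{Main Results}

\begin{theorem}\label{th1}
Let Assumptions \ref{as1}--\ref{as4} hold, let the parameters be admissible, and let $T$ be given by \eqref{T}. Then
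\begin{equation}\label{main}
\frac\beta2d^2(w_k,\X)\le\Phi(w_k)-\Phi^*\le e^{1-k/T}\big(\Phi(z_0)-\Phi^*\big),\qquad k\ge0 .
\end{equation}
Moreover, $z_k$ converges to a point $z^*\in\X$, and $\|z_k-z^*\|=O(e^{-k/(2T)})$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem1}, \ref{lem3} and \ref{lem4} give $\Psi_k\le e^{1-k/T}\Psi_0$, which implies \eqref{main}. By Lemma~\ref{lem3}, $\|v_k\|=O(e^{-k/(2T)})$, so $z_k$ converges at this rate. The limit lies in the closed set $\X$, since $w_k-z_k\to0$ and $d(w_k,\X)\to0$.
\end{proof}

\begin{remark}
Assumption~\ref{as4} was used only at the points $w_k$, and $\Phi(w_k)\le\Phi(z_0)$. Quadratic growth on the initial sublevel set is therefore enough. This matters for the underdetermined Lasso, whose objective grows only linearly along the kernel of the data matrix.
\end{remark}

In the corollaries, Assumptions \ref{as1}--\ref{as4} hold. The first concerns the unmodified method of \cite{ZPZZ}.

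\begin{corollary}\label{cor1}
Let $\theta=\eta_2$. If
\[
\eta_1+\eta_2+\alpha L\big(\tau+\tfrac12+\eta_2\big)<1,
\]
then \eqref{alg} satisfies \eqref{main} with $w_k=z_k$. If moreover $\alpha\le\alpha_0/2$, with $\alpha_0$ as in \eqref{C1}, then
\[
T\le96\Big(\frac{\gamma}{\alpha\beta}+\frac1\gamma\Big).
\]
\end{corollary}
\begin{proof}
The hypothesis says that $\alpha<\alpha_0$ in case \eqref{C1}. If $\alpha\le\alpha_0/2$, then $s\ge\frac12$ and $\gamma/(\alpha\beta)\ge(2\tau+1)Q\ge m$. Insert these bounds and $\theta/m\le1$ into \eqref{T}.
\end{proof}

\begin{remark}\label{rem2}
All parameters satisfying \eqref{old} have $\alpha\le\alpha_0/2$, so Corollary~\ref{cor1} covers the whole range of \cite[Theorem~1]{ZPZZ}. At a fixed step size, inertia multiplies the term $1/(\alpha\beta)$ by $1-\eta_1-\eta_2$. This agrees with the speed-up seen in the experiments of \cite{ZPZZ}. For $\eta_1=\eta_2=0$ and $\alpha=\alpha_0/2$ we get $T\le192\,mQ$, which is the order known for PIAG \cite{FJ}.
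\end{remark}

\begin{corollary}\label{cor2}
Run \eqref{alg} with
\[
\alpha=\frac1{16Lm^3},\qquad\eta_1=1-\frac1{2m^{3/2}\sqrt Q},\qquad\eta_2=0,\qquad\theta=2\tau+1 .
\]
Then, for all $k\ge0$,
\[
\Phi(z_k)-\Phi^*\le\exp\Big(1-\frac k{450\,m^{3/2}\sqrt Q}\Big)\big(\Phi(z_0)-\Phi^*\big).
\]
\end{corollary}
\begin{proof}
Use \eqref{C2} with $\lambda=1$. Since $\gamma\le\frac12$, we have $\delta\ge\frac14$, $\alpha_0\ge1/(8Lm^3)$ and $s\ge\frac12$. Thus $T\le32m^{3/2}\sqrt Q+138(m+2m^{3/2}\sqrt Q)\le450\,m^{3/2}\sqrt Q$.
\end{proof}

\begin{corollary}\label{cor3}
Let
\[
\alpha=\frac1{100Lm^2},\qquad\eta_1=1-\frac1{5m\sqrt Q},\qquad\eta_2=0,\qquad\theta=3\tau+1,\qquad\lambda=m .
\]
If $h\equiv0$, then \eqref{alg} satisfies \eqref{main} with $T\le1200\,m\sqrt Q$. For general $h$, the same holds with the shifted proximal step \eqref{shift}.
\end{corollary}
\begin{proof}
Use \eqref{C2}. Here $\gamma\lambda\le\frac15$, $\delta\ge m-\frac35\ge\frac25m$ and $\theta+1-\tau-\lambda=m$. Hence $\alpha_0\ge1/(45Lm^2)$ and $s\ge\frac12$. Thus $T\le80m\sqrt Q+184(m+5m\sqrt Q)\le1200\,m\sqrt Q$.
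\end{proof}

\section{Worst-Case Examples}\label{sec4}
This section concerns \eqref{alg} with its ordinary proximal step. Fix $L\ge\beta>0$ and $\tau$. For any parameters $(\alpha,\eta_1,\eta_2,\theta)$ as in Section~\ref{sec2}, admissible or not, define the worst-case factor
\[
\rho=\sup\ \limsup_{k\to\infty}d(z_k,\X)^{1/k}.
\]
The supremum is over all problems and delays that satisfy Assumptions \ref{as1}--\ref{as4} with these constants, and over all $z_0\in\dom h$. For admissible parameters with $\lambda\le1$, Theorem~\ref{th1} gives
\begin{equation}\label{rhoT}
1-\rho\ge1-e^{-1/(2T)}\ge\frac1{3T}.
\end{equation}

\subsection{Quadratic Problems}
Take $d=N=1$, $f_1(z)=\frac\ell2z^2$, $h(z)=\frac\nu2z^2$, $z_0=1$ and a constant delay $t\le\tau$. The assumptions hold if $0\le\ell\le L$, $\nu\ge0$ and $\ell+\nu\ge\beta$. Define the polynomials
\[
A(q)=(1-q)^2(1-\sigma q)+\gamma q(1-q),\qquad P(q)=q^{t+1}\big(1+\theta(1-q)\big),
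\]
and let $\chi=A+\alpha\nu+\alpha\ell P$. Applying \eqref{rec} to $z_k-1$, which vanishes for $k\le0$, gives
\[
\sum_{k\ge0}z_kq^k=\frac1{1-q}\Big(1-\frac{q\,\chi(1)}{\chi(q)}\Big).
\]
Since $\chi(0)>0$ and $\chi(1)>0$, every zero of $\chi$ is a pole of this function. Therefore
\begin{equation}\label{root}
\chi(q)=0\quad\Longrightarrow\quad\rho\ge1/|q| .
\end{equation}

\begin{lemma}\label{lem5}
Suppose that $\rho<1$. Then $\alpha L<5$ and
\[
1-\rho\le\min\big\{3\alpha\beta/\gamma,\ 2\sqrt{\alpha\beta}\big\}.
\]
If $\alpha\beta\le\gamma$, then also $1-\rho\le3\gamma/2$.
\end{lemma}
\begin{proof}
For $\ell=L$, $\nu=0$, $t=0$ we have $\chi(0)=1$ and $\chi(-1)\le5-\alpha L$. By \eqref{root}, $\chi$ has no zero in $[-1,0]$, so $\alpha L<5$.

Now take $\ell=0$ and $\nu=\beta$, and put $b=\alpha\beta$. The three roots of
\[
\Gamma(\zeta)=\zeta^3\chi(1/\zeta)=(\zeta-1)^2(\zeta-\sigma)+\gamma\zeta(\zeta-1)+b\zeta^3
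\]
have modulus at most $\rho$, so their distance from $1$ is at least $1-\rho$. Hence
\[
\frac\gamma b\le\frac{\Gamma'(1)}{\Gamma(1)}\le\frac3{1-\rho},\qquad\frac3{2b}\le\frac{\Gamma''(1)}{\Gamma(1)}\le\frac6{(1-\rho)^2},
\]
which proves the displayed bound.

For the last claim we may assume $\gamma\le\frac23$. If $\sigma=0$, two of the roots have product $(1-\gamma)/(1+b)$. If $\sigma>0$, put $\zeta_0=\sigma/(1-\gamma)^2\le\frac14$. Then $\Gamma(0)<0$ and
\[
\Gamma(\zeta_0)\ge\gamma\zeta_0(1-\zeta_0)\big[(1-\zeta_0)(2-\gamma)-1\big]\ge0 .
\]
So one root lies in $(0,\zeta_0]$, while the product of all three is $\sigma/(1+b)$. In both cases $\rho^2\ge(1-\gamma)^2/(1+b)$. Hence $1-\rho\le\gamma+b/2\le3\gamma/2$.
\end{proof}

The next lemma explains the exponent $3/2$. The regularizer can make the iterates oscillate at a frequency $\omega$ of order $1/m$, chosen so that the delayed gradient feeds the oscillation. This is possible for every $\theta$. The damping that opposes it is only of order $\gamma+\omega^2$.

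From now on $t=\tau$, and $A$ and $P$ are evaluated at $q=e^{-\ii\omega}$ with $0<\omega\le\pi/6$. With $r=2\sin(\omega/2)$,
\begin{equation}\label{A}
\begin{aligned}
\re A&=-r^2(\cos\omega-\sigma\cos2\omega)+\gamma r\sin\tfrac{3\omega}2,\\
\im A&=r^2(\sin\omega-\sigma\sin2\omega)+\gamma r\cos\tfrac{3\omega}2 .
\end{aligned}
\end{equation}
Thus $0<\im A\le\omega^3+\gamma\omega$ and $\re A\le\im A$.

The number $1+\theta(1-e^{-\ii\omega})$ has real part at least $1$ and imaginary part $\theta\sin\omega$. So $|P|\ge1$ and $P=|P|e^{-\ii\psi}$, where $\psi$ is continuous in $\omega$ and
\begin{equation}\label{psi}
m\omega-\min\{\pi/2,\ \theta\omega\}\le\psi\le m\omega .
\end{equation}
When $0<\psi<\pi$, the equation $A+\alpha\nu+\alpha\ell|P|e^{-\ii\psi}=0$ has the real solution $(\ell(\omega),\nu(\omega))$ given by
\begin{equation}\label{sol}
\alpha\ell(\omega)=\frac{\im A}{|P|\sin\psi},\qquad\alpha\nu(\omega)=-\re A-\im A\,\cot\psi .
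\end{equation}

\begin{lemma}\label{lem6}
Let $m\ge9$ and $\rho<1$. Then, whatever the value of $\theta$,
\begin{equation}\label{res}
\alpha L<\frac{7\gamma}m+\frac{150}{m^3}.
\end{equation}
If $\theta<\tau$, then also $\alpha L(\tau-\theta)<\frac\pi2\gamma$.
\end{lemma}
\begin{proof}
Let $\omega_2$ be the first $\omega>0$ with $\psi=\pi$. By \eqref{psi}, $\omega_2\le3\pi/(2m)\le\pi/6$. Both $\ell(\omega)$ and $\nu(\omega)$ tend to $+\infty$ as $\omega\uparrow\omega_2$.

Suppose that $0<\omega_1<\omega_2$, and that $\psi>0$ and $\nu(\omega)\ge0$ on $[\omega_1,\omega_2)$. We claim that $L<\ell(\omega_1)$. Otherwise $\ell(\omega)=L$ for some $\omega$ in this interval. The problem with $\ell=L$ and $\nu=\nu(\omega)$ satisfies the assumptions and has $\chi(e^{-\ii\omega})=0$. By \eqref{root}, this contradicts $\rho<1$.

First let $\omega_1$ be the last point before $\omega_2$ with $\psi=3\pi/4$. On $[\omega_1,\omega_2)$ we have $\cot\psi\le-1$, so $\alpha\nu(\omega)\ge\im A-\re A\ge0$. The claim gives $\alpha L<\sqrt2(\gamma\omega_1+\omega_1^3)$. Since $\omega_1\le3\pi/(2m)$, this proves \eqref{res}.

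Now let $\theta<\tau$. Then $\psi>0$ on $(0,\omega_2)$, and $\alpha\nu(\omega)\to-\gamma/(m-\theta)<0$ as $\omega\downarrow0$. Let $\omega_1$ be the last zero of $\nu(\omega)$ before $\omega_2$. At $\omega=\omega_1$,
\[
\alpha\ell|P|e^{-\ii(\psi-\omega)}=-e^{\ii\omega}A=r^2(1-\sigma e^{-\ii\omega})-\gamma(1-e^{-\ii\omega}).
\]
The right side has real part $r^2(1-\sigma\cos\omega-\gamma/2)>0$ and imaginary part at least $-\gamma\omega$. With \eqref{psi}, this shows that $(\tau-\theta)\omega\le\psi-\omega<\pi/2$. The claim now gives
\[
\alpha L<\alpha\ell(\omega_1)\le\frac{\gamma\omega}{\sin(\psi-\omega)}\le\frac{\pi\gamma}{2(\tau-\theta)}.\qedhere
\]
\end{proof}

\begin{remark}
The tuning of \cite{DREAM} has $\alpha L=(2\tau+1)^{-2}$ and $\gamma=2/((2\tau+1)\sqrt Q)$. It violates \eqref{res} when $\tau$ and $Q$ are large. Its direct proximal extension then fails to converge on a one-dimensional quadratic problem.
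\end{remark}

\subsection{Polygonal Problems}
To reach the threshold $\tau+\frac12$, we adapt the polygonal cycles of \cite{GTD}. The regularizer is used to tune the frequency and to steer the iterates onto the cycle from rest.

\begin{lemma}\label{lem7}
Let $0<\varepsilon\le\frac12$ and $\theta\le\tau+\frac12-2\varepsilon$. Then $1-\rho\le C/Q$, where $C$ depends only on $\tau$ and $\varepsilon$.
\end{lemma}
\begin{proof}
Assume $\rho<1$, so that $\alpha L<5$. Let $c=c(\tau,\varepsilon)>0$ be small. Choose an integer $J$ such that $\omega=2\pi/J$ lies in $[\frac c2\sqrt{\alpha L},\,c\sqrt{\alpha L}]$, and put $C=32/(\varepsilon c^2)$. The conclusion is trivial if $Q<C$. It follows from Lemma~\ref{lem5} if $\gamma>\varepsilon\omega^2/2$. So assume $Q\ge C$ and $\gamma\le\varepsilon\omega^2/2$. We construct a run that does not converge, contradicting $\rho<1$.

\emph{Step 1: the coefficients.} Put $\phi=(\frac12-\varepsilon)\omega$. By \eqref{psi}, for small $c$,
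\[
(1+\varepsilon)\omega\le\psi+\phi\le(m+\tfrac12)\omega<\pi/2 .
\]
Define $\ell$ and $\nu$ by \eqref{sol} with $\psi+\phi$ in place of $\psi$. Then
\begin{equation}\label{cyc}
A+\alpha\nu+\alpha\ell e^{-\ii\phi}P=0 .
\end{equation}
By \eqref{A}, $\im A\le(1-2\sigma+\frac\varepsilon2)\omega^3+O(\omega^5)$ and $-\re A=(1-\sigma)\omega^2+O(\omega^4)$, with absolute constants. Hence, for small $c$,
\[
0<\alpha\ell\le2\omega^2,\qquad\alpha\nu\ge\frac{\varepsilon/2+\sigma(1-\varepsilon)}{1+\varepsilon}\,\omega^2-O(\omega^4)\ge\frac{\varepsilon\omega^2}4 .
\]
Taking $c^2\le\varepsilon$, we get $\ell\le2\varepsilon L$ and $\nu\ge\varepsilon c^2L/16\ge2\beta$.

\emph{Step 2: the cycle.} Identify $\mathbb R^2$ with $\mathbb C$ and let $\hat u_j=(1+\theta(1-e^{-\ii\omega}))e^{\ii j\omega}$. Let $\Pi$ be the regular $J$-gon with vertices $\hat g_j=\ell e^{-\ii\phi}\hat u_j$. The function
\[
f(u)=\max_{g\in\Pi}\Big\{\langle g,u\rangle-\frac{\|g\|^2}{2L}\Big\}
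\]
is convex. Its gradient at $u$ is the projection of $Lu$ onto $\Pi$, so it is $L$-Lipschitz.

The normal cone of $\Pi$ at $\hat g_j$ consists of the vectors within angle $\omega/2$ of $\hat g_j$. We have $L\hat u_j-\hat g_j=\frac L\ell(e^{\ii\phi}-\frac\ell L)\hat g_j$. Moreover $\im(e^{\ii\phi}-\frac\ell L)\ge0$, and by $\ell\le2\varepsilon L$ and concavity of the sine,
\[
\im\Big(e^{-\ii\omega/2}\big(e^{\ii\phi}-\tfrac\ell L\big)\Big)=\frac\ell L\sin\frac\omega2-\sin(\varepsilon\omega)\le0 .
\]
So $L\hat u_j-\hat g_j$ lies in the normal cone, and $\nabla f(\hat u_j)=\hat g_j$. By \eqref{cyc}, the sequence $z_k=e^{\ii k\omega}$, $k\in\mathbb Z$, solves \eqref{rec} for $F=f$, $h=\frac\nu2\|\cdot\|^2$ and the constant delay $\tau$.

\emph{Step 3: starting from rest.} Let $\mu_k\in\mathbb R$ be the iterates of \eqref{alg} for $F=0$, $h(\mu)=\frac{\nu'}2\mu^2$ and $\mu_0=1$. With $\kappa=1/(1+\alpha\nu')$,
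\[
\mu_{k+1}=\kappa\big[(2-\gamma+\sigma)\mu_k-(1-\gamma+2\sigma)\mu_{k-1}+\sigma\mu_{k-2}\big].
\]
For $k\ge0$, $\mu_k$ is a polynomial in $\kappa$ of degree exactly $k$. Choose $\kappa>0$ small and outside a suitable countable set. Then $\nu'\ge\nu$, $\mu_k\to0$, and $\mu_0,\mu_1,\dots$ are distinct and nonzero.

On $\mathbb C\times\mathbb R$, let $F(z,\mu)=f(z)$ and $h_0(z,\mu)=\frac\nu2|z|^2+\frac{\nu'}2\mu^2$. For $\Lambda>0$ put $Z_k=(e^{\ii k\omega},\Lambda\mu_k)$ if $k\ge0$, and $Z_k=Z_0$ if $k<0$. This sequence satisfies \eqref{rec} with $\xi_k=\nabla h_0(Z_k)+\Delta_k$. The defects $\Delta_k\in\mathbb C\times\{0\}$ do not depend on $\Lambda$, and by Step~2 they vanish for $k>\tau+2$.

There is $c'>0$, independent of $\Lambda$, such that each of $Z_1,\dots,Z_{\tau+2}$ is at distance at least $c'\Lambda$ from every other $Z_j$. Take a smooth function $\Xi$ supported in the open unit ball with $\Xi(0)=1$, and set
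\[
h(Z)=h_0(Z)+\sum_{k=1}^{\tau+2}\langle\Delta_k,Z-Z_k\rangle\ \Xi\Big(\frac{Z-Z_k}{c'\Lambda}\Big).
\]
Then $\nabla h(Z_k)=\xi_k$ for all $k\ge1$, and the Hessian of $h-h_0$ is $O(1/\Lambda)$ uniformly. For large $\Lambda$, $h$ is therefore $\beta$-strongly convex. All the assumptions hold, and \eqref{alg} started at $Z_0$ generates the sequence $Z_k$. This sequence does not converge to the unique minimizer, so $\rho\ge1$.
\end{proof}

\subsection{The Optimal Rate}
Let $G(\theta)$ be the supremum of $1-\rho$ over $\alpha$, $\eta_1$ and $\eta_2$.

\begin{theorem}\label{th2}
Let $\tau\ge0$ and $Q\ge1$, and put $M=\min\{mQ,\ m^{3/2}\sqrt Q\}$.
\begin{enumerate}[(i)]
\item The best worst-case rate of \eqref{alg} satisfies
\[
\frac1{1350\,M}\le\sup_{\theta\ge0}G(\theta)\le\frac{471}M .
\]
\item Fix $\tau$ and $\theta$, and let $Q\to\infty$. If $\theta>\tau+\frac12$, then $G(\theta)=\Theta(Q^{-1/2})$. If $\theta<\tau+\frac12$, then $G(\theta)=O(Q^{-1})$.
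\item Let $\theta=\eta_2$, as in \cite{ZPZZ}. If $\alpha\le\alpha_0/2$, with $\alpha_0$ as in \eqref{C1}, then
\[
\frac1{576}\min\Big\{\gamma,\frac{\alpha\beta}\gamma\Big\}\le1-\rho\le3\min\Big\{\gamma,\frac{\alpha\beta}\gamma\Big\}.
\]
If $\tau\ge1$, the supremum of $1-\rho$ over all parameters with $\theta=\eta_2$ is $\Theta(1/(mQ))$, with absolute constants.
\end{enumerate}
\end{theorem}
\begin{proof}
In all upper bounds on $1-\rho$ we may assume $\rho<1$.

(i) The left inequality follows from \eqref{rhoT}, Remark~\ref{rem2} and Corollary~\ref{cor2}. For the right one we apply Lemmas \ref{lem5} and \ref{lem6} in three cases.
\begin{itemize}
\item If $m\le8$, then $1-\rho\le2\sqrt{5/Q}\le102/(m^{3/2}\sqrt Q)$.
\item If $m\ge9$ and $\gamma\ge m^{-2}$, then $\alpha L\le157\gamma/m$. So $1-\rho\le3\alpha\beta/\gamma\le471/(mQ)$.
\item If $m\ge9$ and $\gamma<m^{-2}$, then $\alpha L\le157/m^3$. So $1-\rho\le2\sqrt{\alpha\beta}\le26/(m^{3/2}\sqrt Q)$.
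\end{itemize}

(ii) Let $\theta>\tau+\frac12$. Use \eqref{C2} with
\[
\lambda=\min\{1,\theta-\tau\},\qquad\eta_2=0,\qquad\gamma=(\lambda-\tfrac12)/\sqrt Q,\qquad\alpha=\alpha_0/2 .
\]
Then $\delta\ge\frac12(\lambda-\frac12)$, so $\alpha L$ is bounded below independently of $Q$, and $T=O(\sqrt Q)$. Now apply \eqref{rhoT}. In the other direction, $G(\theta)\le2\sqrt{5/Q}$ by Lemma~\ref{lem5}. The case $\theta<\tau+\frac12$ is Lemma~\ref{lem7}.

(iii) The two-sided bound follows from Corollary~\ref{cor1}, \eqref{rhoT} and Lemma~\ref{lem5}, since $\alpha\beta\le\alpha L\le\gamma$. By Remark~\ref{rem2}, the supremum is at least $1/(576\,mQ)$. For $\tau\ge8$, Lemmas \ref{lem5} and \ref{lem6} give $1-\rho\le3\pi/(2(\tau-1)Q)$. For $1\le\tau\le7$, apply Lemma~\ref{lem7} with $\varepsilon=\frac14$.
\end{proof}

\section{Conclusion}\label{sec5}
Under quadratic growth and bounded delays, the iPIAG method of \cite{ZPZZ} converges linearly for all $\eta_1+\eta_2<1$, with an explicit step size. For $\tau\ge1$ its best complexity has the same order $mQ$ as that of PIAG. A free look-ahead lowers the optimal complexity to $\Theta(\min\{mQ,m^{3/2}\sqrt Q\})$, and a shifted proximal step lowers it further to $O(m\sqrt Q)$.

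The lower bounds of Section~\ref{sec4} concern the family \eqref{alg}, not all first-order methods. We have not optimized the numerical constants, and the borderline case $\theta=\tau+\frac12$ is not settled here.

\end{document}
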